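\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\rbody}{\mathit{rbody}}
\newcommand{\srbody}{\mathit{srbody}}
\newcommand{\size}{\mathit{size}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\eqs}{\mathit{eq}}
\newcommand{\al}{\overline{\alpha}}

\title{A Direct Proof that Rule-bounded Logic Programs Terminate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bottom-up evaluation of a logic program with function symbols may run
forever. Calautti, Greco, Molinaro and Trubitsyna proved that this cannot
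happen for a positive, normal, range-restricted program that is
\emph{rule-bounded}, a condition expressed by linear constraints on term
sizes. Their proof passes through three reductions and an auxiliary class of
programs. We prove the same theorem, under the same hypotheses, by one
extremal choice and one induction, without transforming the program. We also
examine their companion claim that \emph{cycle-bounded} programs terminate.
That claim is false as stated, even for linear programs with all weights equal
to one. We prove a replacement for linear programs, which assumes that the
relevant cycles of each strongly connected component share both a rule and a
weight vector.
\end{abstract}

\noindent\textbf{Keywords:} logic programs with function symbols, bottom-up
evaluation, termination criteria, linear constraints

\section{Introduction}

With function symbols, finitely many rules and facts can have infinitely many
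consequences, and it is undecidable whether they do. Answer set programming
therefore relies on sufficient conditions for the evaluation to stop. Many
such conditions follow the growth of terms from one argument to
another~\cite{CCIL08,LL09}. The \emph{rule-bounded} criterion of Calautti,
Greco, Molinaro and Trubitsyna~\cite{CGMT14,CGMT16} measures a whole atom at
once, so that growth in one argument can be paid for by another.

\begin{example}\label{ex:walk}
The program below walks down the leftmost branch of a tree and stacks the
right subtrees that it passes:
\[
\begin{array}{ll}
r_0: & \mathtt{walk(T,nil)\leftarrow input(T).}\\
r_1: & \mathtt{walk(L,cons(R,S))\leftarrow walk(node(L,R),S).}
\end{array}
\]
Rule $r_1$ enlarges the second argument of $\mathtt{walk}$ but preserves the
combined size of the two arguments. A finite input therefore yields finitely
many atoms.\hfill$\Box$
\end{example}

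The main theorem of~\cite{CGMT16}, Theorem~2 there, states that every
rule-bounded program terminates. The general case has three features that need
care. Arguments carry different weights. The weights depend on the strongly
connected component under consideration, so one predicate may receive several
weight vectors. Finally, some recursive rules are exempt from any size
constraint. The proof in~\cite{CGMT16} removes each feature by a separate
reduction, and then treats the programs that remain.

We avoid these reductions by reasoning inside the minimal model of the given
program. If that model is infinite, we take a first component in which some
rule produces infinitely many atoms. Such a rule cannot be exempt, and the
weights of that one component bound everything it produces.

\medskip
\noindent\textbf{Contribution.}
Our main contribution is this proof (Theorem~\ref{th:main}). It covers all
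rule-bounded programs and uses only the definitions. Termination is also
asserted in~\cite{CGMT16} for a second class, the \emph{cycle-bounded}
programs. No proof of that assertion is possible: we give two counterexamples
(Theorem~\ref{th:false}). We then prove termination for linear programs in
which, within each component, one rule lies on all relevant cycles and one
weight vector bounds them all (Theorem~\ref{th:anchored}).

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rb} recalls the
rule-bounded criterion. The proof is in Section~\ref{sec:correct}.
Section~\ref{sec:cb}, on which the proof does not depend, treats cycle-bounded
programs. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:concl} concludes. Results of~\cite{CGMT16} are numbered as in
its arXiv version.

\section{Preliminaries}\label{sec:prelim}

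\noindent\textbf{Syntax.}
Terms and atoms are those of first-order logic, with constants regarded as
function symbols of arity $0$. A \emph{rule} $r$ is an expression
$A\leftarrow B_1,\dots,B_k$, where $\head(r)=A$ is an atom and
$\body(r)=\{B_1,\dots,B_k\}$ is a possibly empty set of atoms. Rules are
\emph{range restricted}: each variable of the head occurs in the body. A rule
with empty body is thus ground. It is called a \emph{fact} and identified with
its head. A \emph{program} is a finite set of rules. Distinct rules have
disjoint variables, although we reuse names when displaying them. When a head
is unified with a body atom of the same rule, the two are first renamed apart.

\medskip
\noindent\textbf{Semantics.}
Let $\PP$ be a program and $D$ a finite set of facts. Ground terms are built
from the finitely many function symbols of $\PP\cup D$, and $\theta,\theta'$
denote substitutions of such terms for the variables of a rule. The stages of
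the bottom-up evaluation are
\[
M_0=\emptyset,\qquad
M_{i+1}=D\cup\{\head(r)\theta \mid r\in\PP,\ \body(r)\theta\subseteq M_i\}.
\]
They form an increasing sequence of finite sets, whose union $M$ is the
minimal model of $\PP\cup D$. We say that $r$ \emph{produces}
$\head(r)\theta$ if $\body(r)\theta\subseteq M$. Every atom of $M\setminus D$
is produced by some rule of $\PP$.

\medskip
\noindent\textbf{Terminating programs.}
A program $\PP$ is \emph{terminating} if, for every finite $D$, the stages are
eventually constant. Equivalently, $M$ is finite for every finite $D$.

As in~\cite{CGMT16}, our programs are positive and normal. A program with
negation and disjunction is handled there by deleting negative literals and
writing one rule for each head atom. The minimal model of the result contains
all stable models of the original~\cite{GST12}. If it is finite, the stable
models are therefore finite and finitely many.

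\section{Rule-bounded Programs}\label{sec:rb}

All definitions in this section are due to Calautti et al.~\cite{CGMT16}.

\begin{definition}[Firing graph]
The nodes of the \emph{firing graph} $\Omega(\PP)$ are the rules of $\PP$. It
has an edge $\langle r',r\rangle$ whenever $\head(r')$ unifies with an atom of
$\body(r)$.\hfill$\Box$
\end{definition}

A strongly connected component (SCC) $\CC$ of $\Omega(\PP)$ is
\emph{non-trivial} if it contains an edge, possibly a loop. We write
$\pred(\CC)$ for the set of predicates in the heads of its rules.

\begin{definition}[Relevant rules]
Let $r$ belong to the SCC $\CC$. The set $\rbody(r)$ consists of the atoms of
$\body(r)$ that unify with the head of some rule of $\CC$. Its subset
$\srbody(r)$ consists of those that contain all variables of $\head(r)$. The
rule $r$ is \emph{relevant} if some variable of $\head(r)$ occurs in no atom
of $\body(r)\setminus\rbody(r)$. In particular, facts are not
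relevant.\hfill$\Box$
\end{definition}

\begin{definition}[Size]
Associate an integer variable $x$ with each logical variable $X$, and put
\[
\size(X)=x,\qquad \size(f(t_1,\dots,t_m))=m+\sum_{j=1}^m\size(t_j).
\]
For an atom, $\size(p(t_1,\dots,t_n))$ is the vector
$(\size(t_1),\dots,\size(t_n))$.\hfill$\Box$
\end{definition}

Thus $\size(t\theta)$ is the value of $\size(t)$ when each $x$ is set to
$\size(X\theta)$. The size of a ground term is the number of edges of its
syntax tree, so a finite signature has only finitely many ground terms of each
size. A \emph{weight vector} for a predicate $p$ is a vector of positive
integers, one for each argument of $p$.

\begin{definition}[Rule-bounded programs]\label{def:rb}
A program $\PP$ is \emph{rule-bounded} if each non-trivial SCC $\CC$ of
$\Omega(\PP)$ admits weight vectors $\al_p$, for $p\in\pred(\CC)$, with the
following property. Write $w(A)=\al_p\cdot\size(A)$ for an atom $A$ with
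predicate $p\in\pred(\CC)$. Then every relevant $r\in\CC$ has an atom
$B\in\srbody(r)$ such that
\[
w(\head(r))\le w(B)
\]
for all non-negative values of the integer variables.\hfill$\Box$
\end{definition}

In Example~\ref{ex:walk}, the only non-trivial SCC is $\{r_1\}$, and the
vector $(1,1)$ gives the head and the body of $r_1$ the same weight.

\section{Correctness}\label{sec:correct}

\begin{theorem}[{\cite[Theorem 2]{CGMT16}}]\label{th:main}
If $\PP$ is rule-bounded, then $\PP$ is terminating.
\end{theorem}

\begin{proof}
Suppose that $M$ is infinite for some finite $D$. Call a rule \emph{prolific}
if it produces infinitely many atoms; at least one rule is prolific. Let $F$
be the finite set consisting of $D$ and all atoms produced by non-prolific
rules.

\smallskip
\emph{Step 1: the choice of a component.}
Among the SCCs that contain a prolific rule, let $\CC$ be one that is
reachable from none of the others. For $r\in\CC$ and $B\in\body(r)$, we have:
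\begin{equation}\tag{$*$}
\text{if $r'$ produces $B\theta\notin F$, then $r'$ is a prolific rule of
$\CC$, and $B\in\rbody(r)$.}
\end{equation}
Indeed, $r'$ is prolific by the definition of $F$. Its head unifies with $B$,
so $\langle r',r\rangle$ is an edge, and $r'\in\CC$ by the choice of $\CC$.

\smallskip
\emph{Step 2: every prolific $r\in\CC$ is relevant.}
By $(*)$, each $\theta$ with $\body(r)\theta\subseteq M$ maps the atoms of
$\body(r)\setminus\rbody(r)$ into the finite set $F$. If these atoms contained
all variables of $\head(r)$, then $r$ would produce finitely many atoms. So
$r$ is relevant. Range restriction now gives $\rbody(r)\ne\emptyset$, so $\CC$
is non-trivial.

\smallskip
\emph{Step 3: the bound.}
Take the weight $w$ that Definition~\ref{def:rb} provides for $\CC$, and let
$K$ bound $w$ on the atoms of $F$ for which it is defined. We show by
induction on $i$ that
\[
w(\head(r)\theta)\le K
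\quad\text{whenever $r\in\CC$ is prolific and $\body(r)\theta\subseteq M_i$.}
\]
Since $r$ is relevant, some $B\in\srbody(r)$ satisfies
$w(\head(r)\theta)\le w(B\theta)$. If $B\theta\in F$, then $w(B\theta)\le K$.
Otherwise $B\theta\in M_i\setminus D$, so $i\ge1$ and
$B\theta=\head(r')\theta'$ with $\body(r')\theta'\subseteq M_{i-1}$. By $(*)$,
the induction hypothesis applies to $r'$, and again $w(B\theta)\le K$.

The entries of the weight vectors are at least $1$. Hence a prolific rule of
$\CC$ produces only atoms whose arguments have size at most $K$. There are
finitely many such atoms, a contradiction.
\end{proof}

\noindent\textbf{Comparison with the original proof.}
The proof in~\cite{CGMT16} evaluates the program stratum by stratum to reduce
to one SCC (Lemma~1 there), deletes the non-relevant rules (Lemma~2), and
simulates weights by repeating arguments (Definition~5 and Lemma~3). It then
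shows that the resulting \emph{size-bounded} programs terminate (Definition~6
and Theorem~1). Our Step~3 is the induction of that last theorem, run with
weights, and Step~2 rests on the observation behind their Lemma~2. The
simplification comes from defining $F$ and $\CC$ by what the rules actually
produce. The set $F$ is then finite by construction, and it absorbs the input,
the earlier components and the non-relevant rules of $\CC$ together. We need
no induction over components, no theorem on stratified evaluation, and no
second program to compare with $\PP$.

\medskip
\noindent\textbf{Other weights.}
The proof uses only two properties of $w$: the inequality holds on ground
instances, and finitely many ground atoms have weight below any given bound.
One may therefore, for instance, add a constant to $w$ for each predicate.

\begin{example}\label{ex:offset}
The rules $\mathtt{p(X,Y)\leftarrow q(f(X),Y)}$ and
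$\mathtt{q(W,f(Z))\leftarrow p(W,Z)}$ form the program used
in~\cite[Example~9]{CGMT16} to motivate the study of cycles. It is not
rule-bounded. However, both rules preserve the weight given by
$w(\mathtt{p(X,Y)})=x+y+1$ and $w(\mathtt{q(X,Y)})=x+y$, so the proof above
shows that it terminates.\hfill$\Box$
\end{example}

\section{Cycle-bounded Programs}\label{sec:cb}

The second criterion of~\cite{CGMT16} compares sizes at the two ends of a
cycle. We recall it, refute it, and prove a replacement for linear programs.

A program is \emph{linear} if $|\rbody(r)|\le1$ for all its rules. We identify
a one-element set $\rbody(r)$ with its element. A \emph{cyclic path}
$\pi=(r_1,\dots,r_n)$ consists of edges
$\langle r_1,r_2\rangle,\dots,\langle r_n,r_1\rangle$ of $\Omega(\PP)$. It is
\emph{basic} if no edge is repeated, \emph{simple} if no rule is repeated, and
\emph{relevant} if all its rules are relevant. In a linear program, let
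$\sigma_i$ be a most general unifier of $\head(r_i)$ and $\rbody(r_{i+1})$,
taken idempotent as usual. The system $\eqs(\pi)$ consists of the equations
$x=\size(t)$ for all bindings $X/t\in\sigma_i$ with $1\le i<n$. Solutions are
taken in the non-negative integers. We shall need $\eqs(\pi)$ only for simple
paths, so the renaming of repeated rules plays no role.

\begin{definition}[{Cycle-bounded programs \cite[Definitions 8--10]{CGMT16}}]
\label{def:cb}
A linear program is \emph{cycle-bounded} if, for each relevant basic cyclic
path $\pi=(r_1,\dots,r_n)$, the system $\eqs(\pi)$ has a solution and there is
a weight vector $\al$ such that all its solutions satisfy
\begin{equation}\label{eq:cycle}
\al\cdot\size(\head(r_n))\le\al\cdot\size(\rbody(r_1)).
\end{equation}
It is \emph{cycle-size-bounded} if $\al=(1,\dots,1)$ can always be used. An
arbitrary program is cycle-bounded if all its \emph{linear versions} are.
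These are obtained by replacing each rule $r$ with $\head(r)\leftarrow B$ for
some $B\in\rbody(r)$.\hfill$\Box$
\end{definition}

\begin{lemma}\label{lem:eq}
Let $\pi=(r_1,\dots,r_n)$ be a simple cyclic path of a linear program.
\begin{enumerate}
\item[(a)] Every solution of $\eqs(\pi)$ satisfies
$\size(\head(r_i))=\size(\rbody(r_{i+1}))$ for $1\le i<n$.
\item[(b)] If a ground substitution $\gamma$ satisfies
$\head(r_i)\gamma=\rbody(r_{i+1})\gamma$ for $1\le i<n$, then the values
$x=\size(X\gamma)$ solve $\eqs(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under a solution, $X$ and $X\sigma_i$ have the same size for each variable
$X$. Applying $\sigma_i$ thus preserves the sizes of the two atoms, and it
makes them identical.
(b) As $\sigma_i$ is idempotent and more general than $\gamma$, we have
$X\sigma_i\gamma=X\gamma$. Hence $X\gamma=t\gamma$ for each
$X/t\in\sigma_i$.
\end{proof}

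\noindent\textbf{Counterexamples.}
The next result contradicts Theorems~4, 5 and~6 of~\cite{CGMT16}, which assert
termination of linear cycle-size-bounded, linear cycle-bounded and
cycle-bounded programs, respectively.

\begin{theorem}\label{th:false}
There is a non-terminating linear cycle-bounded program with four rules, and a
non-terminating linear cycle-size-bounded program with eight rules.
\end{theorem}

\begin{proof}
In both programs below, the firing graph is strongly connected, and each rule
has one body atom and a variable in its head. So all rules are relevant, and
each program is linear and is its own only linear version. Moreover, each node
has exactly one incoming edge or exactly one outgoing edge, so every basic
cyclic path is simple.

The first program is $\PP_1$:
\[
\begin{array}{ll@{\qquad}ll}
r_1: & \mathtt{q(X,Y)\leftarrow p(X,Y).} &
r_3: & \mathtt{p(X,f(f(Y)))\leftarrow s(f(X),Y).}\\
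r_2: & \mathtt{s(X,Y)\leftarrow q(X,Y).} &
r_4: & \mathtt{p(f(f(X)),Y)\leftarrow s(X,f(Y)).}
\end{array}
\]
Its simple cyclic paths are the rotations of $(r_1,r_2,r_3)$ and
$(r_1,r_2,r_4)$. Either cycle can be run twice from
$\mathtt{p(f(f(a)),f(f(a)))}$, so all the systems $\eqs(\pi)$ have solutions
by Lemma~\ref{lem:eq}(b). By Lemma~\ref{lem:eq}(a), a rotation of the first
cycle changes the size vector by $(-1,2)$, and a rotation of the second
changes it by $(2,-1)$. Thus~\eqref{eq:cycle} holds with $\al=(2,1)$ and
$\al=(1,2)$, respectively, and $\PP_1$ is cycle-bounded. However, running the
two cycles one after the other turns
$\mathtt{p}(\mathtt{f}^{m}(\mathtt a),\mathtt{f}^{k}(\mathtt a))$, for
$m\ge1$, into
$\mathtt{p}(\mathtt{f}^{m+1}(\mathtt a),\mathtt{f}^{k+1}(\mathtt a))$. So $M$
is infinite for $D=\{\mathtt{p(f(a),a)}\}$.

The second program is $\PP_2$:
\[
\begin{array}{ll@{\qquad}ll}
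r_1: & \mathtt{p_2(X,Y)\leftarrow p_1(X,Y).} &
r_5: & \mathtt{q_2(X,Y,Z)\leftarrow q_1(X,Y,Z).}\\
r_2: & \mathtt{p_3(X,Y)\leftarrow p_2(X,Y).} &
r_6: & \mathtt{q_3(X,Y,Z)\leftarrow q_2(X,Y,Z).}\\
r_3: & \mathtt{p_1(Y,X)\leftarrow p_3(X,Y).} &
r_7: & \mathtt{q_1(a,a,f(X))\leftarrow q_3(X,f(Y),Z).}\\
r_4: & \mathtt{q_1(X,X,a)\leftarrow p_3(X,Y).} &
r_8: & \mathtt{p_1(a,Z)\leftarrow q_3(X,Y,Z).}
\end{array}
\]
Its simple cyclic paths are the rotations of
\[
\pi_1=(r_1,r_2,r_3),\qquad \pi_2=(r_5,r_6,r_7),\qquad
\pi_3=(r_1,r_2,r_4,r_5,r_6,r_8).
\]
Their systems have solutions by Lemma~\ref{lem:eq}(b). For $\pi_1$ and
$\pi_3$, substitute $\mathtt a$ for every variable. For $\pi_2$, the
derivation that applies $r_5,r_6,r_7,r_5,r_6$ to $\mathtt{q_1(a,f(a),a)}$
contains all three rotations.

We check~\eqref{eq:cycle} for $\al=(1,\dots,1)$ using Lemma~\ref{lem:eq}(a).
No rule of $\pi_1$ or $\pi_2$ increases the sum of the argument sizes. In a
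rotation of $\pi_3$, all rules other than $r_4$ and $r_8$ copy their
arguments. Depending on which of these two comes first, the size vector
evolves as
\[
(x,y)\mapsto(x,x,0)\mapsto(0,0)
\qquad\text{or}\qquad
(x,y,z)\mapsto(0,z)\mapsto(0,0,0).
\]
The left side of~\eqref{eq:cycle} is then $0$. So $\PP_2$ is
cycle-size-bounded. However, for $t=\mathtt f^m(\mathtt a)$ with $m\ge1$, we
can derive
\begin{align*}
\mathtt{p_1}(t,\mathtt a)
&\xrightarrow{r_1,r_2,r_4}\mathtt{q_1}(t,t,\mathtt a)
\xrightarrow{r_5,r_6,r_7}\mathtt{q_1}(\mathtt a,\mathtt a,\mathtt f(t))\\
&\xrightarrow{r_5,r_6,r_8}\mathtt{p_1}(\mathtt a,\mathtt f(t))
\xrightarrow{r_1,r_2,r_3}\mathtt{p_1}(\mathtt f(t),\mathtt a).
\end{align*}
So $M$ is infinite for $D=\{\mathtt{p_1(f(a),a)}\}$.
\end{proof}

\noindent\textbf{A sound criterion for linear programs.}
In $\PP_1$, each cycle increases the weight that the other preserves. In
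$\PP_2$ the weights agree, but a derivation can interrupt one cycle to run
another, which rearranges the arguments. The following condition excludes both
effects.

\begin{definition}[Anchored programs]\label{def:anchored}
A linear program is \emph{anchored} if each SCC $\CC$ that contains a relevant
cyclic path has a rule $s$, and a weight vector $\al$ for the predicate of
$\head(s)$, such that:
\begin{enumerate}
\item every relevant simple cyclic path in $\CC$ passes through $s$;
\item for every such path $\pi=(r_1,\dots,r_n)$, written with $r_n=s$, all
solutions of $\eqs(\pi)$ satisfy~\eqref{eq:cycle}.\hfill$\Box$
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:anchored}
Every anchored linear program is terminating.
\end{theorem}

\begin{proof}
Suppose that $M$ is infinite. Take $F$ and $\CC$ as in the proof of
Theorem~\ref{th:main}, whose first two steps do not use rule-boundedness. If
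$r\in\CC$ is prolific and $\body(r)\theta\subseteq M$, we say that there is a
\emph{move} by $r$ from $\rbody(r)\theta$ to $\head(r)\theta$. The other atoms
of $\body(r)\theta$ lie in $F$ by $(*)$, so only finitely many moves leave any
one atom. Thus, for finite $G$, the set $G^+$ of atoms reachable from $G$ in
at most $|\CC|$ moves is finite.

Call a finite sequence of consecutive moves starting in $F$ a \emph{chain}. By
$(*)$ and induction on the stages, every atom produced by a prolific rule of
$\CC$ ends a chain. We obtain a contradiction by showing that only finitely
many atoms end chains.

The rules along a chain are relevant, by Step~2, and form a path in $\CC$. If
$\CC$ has no relevant cyclic path, no chain repeats a rule, and every chain
ends in $F^+$. Otherwise, take $s$ and $\al$ from
Definition~\ref{def:anchored}. By condition~1, a segment of a chain that
avoids $s$ repeats no rule, and so has fewer than $|\CC|$ moves. In
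particular, the first move by $s$ in a chain ends in $F^+$.

If two successive moves by $s$ in a chain end in $A$ and $A'$, the moves from
$A$ to $A'$ follow a relevant simple cyclic path with last rule $s$. These
rules have disjoint variables, so their substitutions combine into one.
Lemma~\ref{lem:eq}(b) and condition~2 then give
$\al\cdot\size(A')\le\al\cdot\size(A)$. Let $G$ be the set of atoms in which
moves by $s$ end, over all chains. Each atom of $G$ weighs no more than some
atom of the finite set $F^+$, so $G$ is finite. Every chain ends in the finite
set $(F\cup G)^+$.
\end{proof}

Neither condition can be dropped, even for cycle-bounded programs: with
$s=r_1$, program $\PP_1$ satisfies the first and $\PP_2$ the second.
Theorem~\ref{th:anchored} also shows that the original criterion is sound for
linear programs in which each SCC has at most one relevant simple cyclic path,
up to rotation.

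\section{Related Work}\label{sec:related}

Finitely-ground programs were introduced in~\cite{CCIL08}. Their decidable
subclasses include the argument-restricted~\cite{LL09} and
bounded~\cite{GMT13} programs. The two criteria studied here first appeared
in~\cite{CGMT14}. Our statements and comparisons refer to the journal
version~\cite{CGMT16}, which is the closest earlier work. The same authors
used atom sizes in~\cite{CGMT15} to identify limited arguments even when the
whole program is not recognized as terminating. Asuncion et al.~\cite{AZZL19}
later introduced broad decidable classes defined by polynomial and exponential
bounds. We use no result of these papers. We know of no shorter published
proof of Theorem~\ref{th:main}, and of no earlier counterexample to the
cycle-bounded criterion.

The general ideas behind our arguments are classical. Treating strongly
connected components separately is routine in termination analysis; see the
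survey~\cite{BGOW25}. Measures that do not increase, and that take each value
on finitely many atoms, are used for tabled top-down evaluation
in~\cite{VDS01}. The rule $s$ in Definition~\ref{def:anchored} is a cut point
in the sense of Floyd~\cite{Floyd67}. Program $\PP_1$ adapts the familiar fact
that two terminating loops can diverge when interleaved, which is why the
method of transition invariants~\cite{PR04} works with the transitive closure
of the transition relation.

\section{Conclusions}\label{sec:concl}

Termination of rule-bounded programs follows from one induction in a first
component that produces infinitely many atoms. The cycle-bounded criterion is
unsound as stated, but for linear programs it becomes sound when the relevant
cycles of each component share a rule and a weight vector. The first two steps
of our proof apply to any program with an infinite minimal model, so they may
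also help to shorten the correctness proofs of other criteria based on the
firing graph.

\end{document}
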